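\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde O}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Res}{\operatorname{Res}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On Factorizing Random Centered Counting Distributions:\\
A Parity Effect at Fixed Variance}
\author{Claude}
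\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choose a distribution on $\{0,\ldots,N\}$ uniformly among those with mean
$N/2$ and variance $v$. How likely is it to be the law of a sum of two
independent nonconstant counts? Klich estimated this probability numerically
and asked for its asymptotics when $v$ is fixed and when $v$ is of order $N$.
We answer both questions.

For fixed $v>0$ and even $N$, the probability does not decay. It converges to
an explicit positive number $\Psi(v)$, with $\Psi(1)\approx0.288$ and
$\Psi(v)\to1$ as $v\to0$. For fixed $v>1/4$ and odd $N$, it is asymptotic to
$\frac{4v-1}{4v+3}\cdot\frac2N$. For $v$ of order $N$, it is asymptotic to
$2/N$ in both parities.

These are cases of one theorem, uniform over variances that are $O(N)$ and
bounded away from their least possible value. The parity effect comes from
factorizations into two atoms of degree $N/2$, and it ends at
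$v\sim(\log N)^2/(2\pi^2)$.
\end{abstract}

\section{Introduction}

A count with values in $\{0,\ldots,N\}$ is described by its probability
polynomial $P(z)=\sum_kp_kz^k$. When $p_0>0$, the count is distributed as a sum
of two independent nonconstant counts exactly when $P$ is \emph{positively
reducible}, that is, a product of two nonconstant probability polynomials.
Otherwise $P$ is a \emph{positive atom}. We consider the following question.
\begin{quote}
If only the mean and variance of a count are prescribed, how much of the
remaining space of distributions is positively reducible?
\end{quote}

Decompositions of probability laws are a classical subject \cite{LO}. For
polynomials they were studied by Teicher \cite{Teicher} and, in connection with
ligand binding, by Briggs \cite{Briggs}. Bausch and Cubitt showed that deciding
decomposability is NP-hard \cite{BC}. Gouri\'eroux and Lu give criteria,
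variance bounds and statistical tests for decompositions into factors of degree
at most two \cite{GL}.

The volume question is due to Klich \cite{Klich}. Let $\Delta_N$ be the
probability simplex, $\Delta_N(N/2,v)$ its slice of mean $N/2$ and variance
$v$, and $\mu_N(N/2,v)$ the fraction of the volume of this slice that is
positively reducible. Klich sampled the slices $v=1$ and $v=N/2$ in low degree
and found more reducibility there than in the full simplex. His fifth open
problem asks for the asymptotics of $\mu_N(N/2,v)$, in particular for fixed $v$
and for $v\asymp N$. We know of no earlier asymptotic bound, upper or lower, in
either regime.

\paragraph{Physical picture}
Uniform measures under a constraint often condense on a few coordinates; see
\cite{Chatterjee} for an example on the simplex. For random quantum states of
prescribed mean energy, the occupation of a level is roughly inversely
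proportional to its shifted energy \cite{MGE}, and independent exponential
weights describe polytopes cut out by several linear constraints \cite{GV}. In
our ensemble the energy is the squared distance from $N/2$. At fixed variance,
almost all the mass sits on one central site if $N$ is even and on two if $N$ is
odd. A rough inverse-square tail supplies the rest of the variance.

A single dominant coefficient places half of the zeros inside the unit circle
and half outside. Separating them is the classical Wiener--Hopf factorization
\cite{BS}, whose factors need not have nonnegative coefficients. Heuristically,
each of their $N$ tail coefficients is negative with probability of order
$1/N$, so there is a fair chance that none is. With two dominant coefficients,
one factor would have to smooth the tail, which is too rough to allow it.

\medskip
Define, for $v>0$,
\begin{equation}\label{eq:Psi}
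 \Psi(v)=4\pi v\int_0^\infty
 \frac{d\xi}{\cosh\bigl(\pi\sqrt{\xi^2+2v}\bigr)-\cosh(\pi\xi)} .
\end{equation}
The least variance compatible with mean $N/2$ is $0$ for even $N$ and $1/4$ for
odd $N$. For variances that are $O(N)$ and bounded away from this least value,
we prove the following.
\begin{enumerate}[leftmargin=2em]
\item Uniformly in $v$ (Theorem~\ref{thm:main}),
\[
 \mu_N(N/2,v)\sim
 \begin{cases}
 \Psi(v)+\dfrac2N,&N\text{ even},\\[2ex]
 \dfrac{4v-1}{4v+3}\cdot\dfrac2N,&N\text{ odd}.
 \end{cases}
\]
In particular, at fixed variance the factorable volume has a positive lower
bound in all large even degrees.
\item For fixed $v$ and even $N$, the polynomial is, with probability tending to
one, either an atom or the product of a unique pair of atoms of degree $N/2$.
Each of the two carries asymptotically half of the variance
(Corollary~\ref{cor:poset}).
\item For even $N$ and $v\sim x(\log N)^2$ with $x>0$, the volume is
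$N^{-\min(1,\pi\sqrt{2x})+o(1)}$ (Corollary~\ref{cor:regimes}). Every decay
exponent in $(0,1]$ therefore occurs.
\end{enumerate}

Section~2 gives coordinates for the ensemble. Section~3 classifies the
factorizations of a typical sample, and Section~4 computes the volume of each
class. Section~5 assembles the main theorem, and Section~6 lists questions left
open.

\section{Moment-constrained probability polynomials}

\subsection{Exponential coordinates}

Put $n=\lfloor N/2\rfloor$ and $n'=\lceil N/2\rceil$. From now on we divide $P$
by $z^n$, so that $p_k$ is indexed by $-n\le k\le n'$ and vanishes elsewhere.
The mean becomes $m=N/2-n\in\{0,\frac12\}$. A positive factorization into two
factors is an identity $p=a*b$, where $a,b$ are finitely supported probability
vectors on $\Z$ and neither is a point mass. We may translate $a$ and $b$ in
opposite directions. Their generating functions are denoted $A$ and $B$.

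Fix $\kappa>1$. We assume throughout that the excess variance $u$ satisfies
\begin{equation}\label{eq:range}
 u:=v-m(1-m),\qquad \kappa^{-1}\le u\le\kappa N,
\end{equation}
and that $N$ is large in terms of $\kappa$. Positive constants $c,C$ depend only
on $\kappa$ and may change from line to line. We write $\ell=\log N$, and
$\tO(x)$ for $O(x\ell^C)$.

A sequence of pairs $(N,v)$ with $N$ increasing is \emph{regular} if $N$ has
constant parity, $u\to u_\infty\in(0,\infty]$ and $u/N\to\gamma\in[0,\kappa]$.
Every sequence with $N\to\infty$ has a regular subsequence, so uniform
asymptotics can be checked on regular sequences.

Let $J=\{-n,\ldots,n'\}\setminus\{0,1\}$ and $g_k=k(k-1)$. On $J$ we have
$k^2/2\le g_k\le2k^2$. Take independent unit exponential variables
$(X_k)_{k\in\Z}$ and set
\[
 S=\sum_{k\in J}X_k,\qquad
 U=\sum_{k\in J}\frac{X_k}{k-1},\qquad
 W=-\sum_{k\in J}\frac{X_k}{k},\qquad \epsilon=\frac uS,
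\]
\begin{equation}\label{eq:rep}
 p_k=\frac{\epsilon X_k}{g_k}\quad(k\in J),\qquad
 p_1=m-\epsilon U,\qquad p_0=1-m-\epsilon W .
\end{equation}
Let $\cC=\{p_0\ge0,\ p_1\ge0\}$ and $\PN=\Pr(\,\cdot\mid\cC)$.

\begin{proposition}[Exponential representation]\label{prop:rep}
Under $\PN$, the vector $p$ is uniform on the slice. Along a regular sequence,
$\one_\cC$ converges almost surely to the indicator of an event $\cC_\infty$ of
positive probability. Consequently $\Pr(\cC)\ge c$.
\end{proposition}

\begin{proof}
Put $y_k=g_kp_k$. The three constraints on $p$ are equivalent to
\[
 \sum_{k\in J}y_k=u,\qquad
 p_1=m-\sum_{k\in J}\frac{y_k}{k-1},\qquad
 p_0=1-m+\sum_{k\in J}\frac{y_k}{k}.
\]
The slice is thus an affine copy of the part of the simplex
$\{y\ge0:\sum_Jy_k=u\}$ where $p_0,p_1\ge0$. The vector $(uX_k/S)_{k\in J}$ is
uniform on that simplex, which proves the first claim.

The centered series for $U$ and $W$ have summable variances, and the means of
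$U$ and $W$ converge. Hence $U\to U_\infty$, $W\to W_\infty$ and
$\epsilon\to\gamma$ almost surely. Each of $U_\infty,W_\infty$ is a nonzero
multiple of $X_{-1}$ plus an independent variable, so each has a density. This
gives the convergence of indicators, with
\[
 \cC_\infty=
 \begin{cases}
 \{U_\infty\le0,\ \gamma W_\infty\le1\},&N\text{ even},\\
 \{\gamma U_\infty\le\frac12,\ \gamma W_\infty\le\frac12\},&N\text{ odd}.
 \end{cases}
\]
Let $x=1/(2\kappa)$. For large fixed $K$, the following three events are
independent and have positive probability: the terms with $|k|>K$ contribute
less than $x/10$ in absolute value to both limits;
$x/2\le X_{-1}\le2x/3$; and the other $X_k$ with $|k|\le K$ have sum less than
$x/10$. Together they give $U_\infty<0$ and $W_\infty<x$, which imply
$\cC_\infty$.
\end{proof}

\subsection{Typical coefficient vectors}

We use the three scales
\[
 \theta=\ell^2/N,\qquad \delta=\ell^3/N,\qquad \eta=\ell^5/N,
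\]
and the two windows $I_+=\Z\cap[0.35N,0.4N]$ and $I_-=-I_+$.

\begin{definition}[Peaks, holes and depleted sites]
A site $k$ is a \emph{peak} if $e^{-X_k}\le\theta$ and a \emph{hole} if
$e^{-X_k}\ge1-\theta$. Each event has probability $\theta$. The \emph{edge
sites} are $-n,-n+1,n'-1,n'$, and an edge site is \emph{depleted} if
$X_k\le\eta$.
\end{definition}

\begin{proposition}[The typical event]\label{prop:good}
The following hold on an event $\cG$ with $\Pr(\cG^c)=\tO(N^{-2})$.
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=3.2em]
\item $|S-N|\le N^{2/3}$, and $X_k\le4\ell$ for all $k\in J$.
\item $\sum_{k\in J,\,|k|>K}X_k/k^2\le4/K+8\ell/K^2$ for every integer $K\ge1$.
\item $\sum_{2\le k\le\ell^2}X_k\ge1$ and $\sum_{2\le k\le\ell^2}X_{-k}\ge1$.
\item If $T$ is the set of peaks, or the set of holes, in either window, then
$|T|$ and all the sums $\sum_{k\in T}X_{k+j}$ with $0<|j|\le N$ lie in
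$[c\ell^2,C\ell^2]$.
\item At most one edge site is depleted.
\end{enumerate}
\end{proposition}

\begin{proof}
Standard exponential tail bounds give (G1) and (G3) outside probability
$O(N^{-3})$, and (G5) fails with probability at most $6\eta^2$. For (G2), use
$(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$ to get
\[
 \E\exp\Bigl(\frac{K^2}2\sum_{|k|>K}\frac{X_k}{k^2}\Bigr)\le e^{2K}.
\]
The bound therefore fails with probability at most $N^{-4}$ for each $K\le N$,
and it is trivial for larger $K$.

For (G4), fix $j$ and divide the window into two classes by the parity of
$\lfloor k/j\rfloor$. Within a class the pairs $\{k,k+j\}$ are disjoint, so the
variables $Y_k=\one_{k\in T}X_{k+j}$ are independent. They satisfy
$\E e^{Y_k/2}=1+\theta$ and $\E e^{-Y_k}=1-\theta/2$. Apply the upper Chernoff
bound to both classes and the lower one to the larger class. The failure
probability is $O(e^{-c\ell^2})$, and the same holds for the binomial variable
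$|T|$. A union bound over $j$ finishes the proof.
\end{proof}

On $\cG\cap\cC$ we have $\epsilon\sim u/N$, so $\epsilon\le2\kappa$, and
\begin{equation}\label{eq:tails}
 p_k\le\frac{C\epsilon\ell}{k^2}\quad(k\in J),\qquad
 \tau(K):=\sum_{|k|>K}p_k\le C\Bigl(\frac1K+\frac\ell{K^2}\Bigr).
\end{equation}
Taking $K$ to be a large multiple of $\sqrt\ell$ makes $\tau(K)\le\frac12$.
Hence
\begin{equation}\label{eq:max}
 \max_kp_k\ge c/\sqrt\ell .
\end{equation}
Finally, (G1) gives $|U|,|W|\le C\ell^2$ on $\cG$.

\section{Structural results}

\subsection{Short factors}

The first result says that a factor which does not reach into one of the windows
is nearly deterministic. The peaks give a weak form of this statement, and the
holes sharpen it.

\begin{proposition}[Rigidity]\label{prop:rigid}
On $\cG\cap\cC$, let $p=a*b$ with $a_0=\max_ia_i$. If $\supp a$ is contained in
$(-\infty,0.3N]$ or in $[-0.3N,\infty)$, then $a_0\ge1-\delta$.
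\end{proposition}

\begin{proof}
We treat the first case; the second is its mirror image, with $I_-$ in place of
$I_+$. Put $\alpha=1-a_0$.

The vector $p$ is a mixture of translates of $a$. Thus
$a_0\ge\max p\ge c/\sqrt\ell$, and for each $K$ some translate of $[-K,K]$ has
$a$-mass at least $1-\tau(K)$. If $K\ge\ell^{7/8}$, then
$\tau(K)\le C\ell^{-3/4}<a_0$, so that translate contains $0$. Hence
\begin{equation}\label{eq:atail}
 \sum_{|i|>2K}a_i\le\tau(K)\qquad(K\ge\ell^{7/8}).
\end{equation}

Let $T$ be the set of peaks or the set of holes in $I_+$, and define
\[
 f(j)=\frac{N^2}{\epsilon\ell^2}\sum_{k\in T}p_{k+j},\qquad
 h(j)=\frac{N^2}{\epsilon\ell^2}\sum_{k\in T}b_{k+j}.
\]
Then $f=a*h$ and $0\le h\le f/a_0$. If $k\in I_+$ and $j\ge-N/3$, then
$k+j\ge N/60$. So (G4) gives
\begin{equation}\label{eq:f}
 f(j)\le C\quad(j\ge-N/3,\ j\ne0),\qquad
 f(j)\ge c\quad(0<|j|\le N/100).
\end{equation}

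First let $T$ be the peaks. A peak has $X_k\ge\ell/2$, so $f(0)\ge c\ell$. For
$i\ne0$ in $\supp a$ we have $-i\ge-0.3N$, and therefore
$h(-i)\le C/a_0\le C\sqrt\ell$. It follows that
\[
 a_0h(0)\ge f(0)-C\sqrt\ell\ge c\ell .
\]
Since $a_ih(0)\le f(i)$, we get $a_i\le C/\ell$ for $0<|i|\le N/3$. Together with
\eqref{eq:atail} for $K=\lceil\ell^{7/8}\rceil$, this shows
$\alpha\le C\ell^{-1/8}$.

Now let $T$ be the holes. A hole has $X_k\le2\theta$, so $f(0)\le C\theta$. In
particular $h(j)\le C$ for all $j\ge-N/3$. For $0<|j|\le N/100$,
\[
 c\le f(j)=a_0h(j)+\sum_{i\ne0}a_ih(j-i)\le h(j)+C\alpha,
\]
so $h(j)\ge c/2$. Consequently
\[
 \frac c2\sum_{0<|i|\le N/100}a_i\le f(0)\le C\theta .
\]
By \eqref{eq:atail}, the mass of $a$ on $|i|>N/100$ is at most $C/N$. Thus
$\alpha\le C\theta\le\delta$.
\end{proof}

\begin{proposition}[Endpoint and parity obstructions]\label{prop:edge}
On $\cG\cap\cC$, let $p=a*b$ with $a_0\ge1-\delta$.
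\begin{enumerate}[label=\textup{(\roman*)}]
\item If $r=\max\supp a\le0.3N$, then the last $\min(r,2)$ sites are depleted.
The mirror statement holds at the left edge.
\item If $\max b\ge1-\delta$, then $N$ is even, $v\le\ell^8$ and
$b_0\ge1-\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $b\le2p$, and $b_k=0$ for $k>n'-r$. If such a $k$ is $n'$ or
$n'-1$, then
\[
 p_k=\sum_{i\ne0}a_ib_{k-i}\le2\delta\max_{j\ge N/10}p_j
 \le C\delta\epsilon\ell/N^2 .
\]
Hence $X_k\le C\delta\ell\le\eta$.

(ii) Let $b_{k_0}\ge1-\delta$, so that $p_{k_0}\ge1-2\delta$. One of the two
blocks in (G3) avoids $k_0$, which gives $\epsilon/(2\ell^4)\le2\delta$. Thus
$\epsilon\le4\ell^7/N$ and $u\le C\ell^7$. By \eqref{eq:rep}, $p_1=m+o(1)$ and
$p_0=1-m+o(1)$. This is compatible with $p_{k_0}\ge1-2\delta$ only if $m=0$ and
$k_0=0$.
\end{proof}

\subsection{Classification of factorizations}

\begin{definition}[Bernoulli and split sectors]
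A factorization $p=a*b$ is of \emph{Bernoulli type} $\pm$ if
$A(z)=1-s+sz^{\pm1}$ with $0<s\le\delta$. For $j\in\{0,1\}$, it is a
\emph{$j$-splitting} if
\[
 a_0,b_0\ge1-\delta,\qquad \supp a\subseteq[-j,\infty),\qquad
 \supp b\subseteq(-\infty,j].
\]
Let $\cB_\pm$ and $\cD_j$ be the events that $p$ has such factorizations, so that
$\cD_0\subseteq\cD_1$. Let $\cE$ be the event that $\cD_1$ holds and some edge
site is depleted.
\end{definition}

For $N=2n$, a vector $p$ has at most one $0$-splitting. Indeed,
$a_0,b_0>\frac12$, so $A$ has no zero in the closed unit disk, while all $n$
zeros of $z^nB(z)$ lie in the open disk.

\begin{theorem}[Classification]\label{thm:class}
On $\cG\cap\cC$, every positive factorization into two factors is, up to order
and translation, of Bernoulli type or a $1$-splitting. If no edge site is
depleted, it is a $0$-splitting. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
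\item $\cD_1$ can occur only if $N$ is even and $v\le\ell^8$;
\item outside $\cE$, a reducible $p$ belongs to exactly one of
$\cB_+,\cB_-,\cD_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $i_0,j_0$ be modes of $a,b$. By \eqref{eq:max},
$p_{i_0+j_0}\ge(\max p)^2\ge c/\ell$, so \eqref{eq:tails} gives
$|i_0+j_0|\le C\ell$. The distances from the two modes to the right ends of the
respective supports add up to $n'-i_0-j_0\le0.6N$. One factor therefore extends
at most $0.3N$ to the right of its mode; call it right-short. In the same way one
factor is left-short. Name a left-short factor $a$ and translate its mode to $0$.
By Proposition~\ref{prop:rigid}, $a_0\ge1-\delta$.

Suppose $a$ is also right-short, with extreme support points $-r_-$ and $r_+$.
Proposition~\ref{prop:edge}(i) and (G5) give $r_-+r_+\le1$. As $a$ is not a
point mass, the factorization is of Bernoulli type and an edge site is depleted.

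Otherwise $b$ is right-short, and Proposition~\ref{prop:rigid} gives
$\max b\ge1-\delta$. By Proposition~\ref{prop:edge}(ii), the mode of $b$ is $0$.
Put $r_-=-\min\supp a$ and $r_+=\max\supp b$. Apply
Proposition~\ref{prop:edge}(i) to $a$ on the left and to $b$ on the right. Again
$r_-+r_+\le1$, and equality requires a depleted site.

Claim (i) is Proposition~\ref{prop:edge}(ii). For (ii), the two cases above show
that a reducible $p$ lies in $\cB_+\cup\cB_-\cup\cD_0\cup\cE$. The event $\cB_+$
forces $n'$ to be depleted, and $\cB_-$ forces $-n$ to be depleted. These two
events are thus disjoint by (G5), and each meets $\cD_0$ only inside $\cE$.
\end{proof}

\begin{proposition}[Exceptional splittings]\label{prop:exc}
We have $\PN(\cE\cap\cG)\le C\eta v^{-6}$.
\end{proposition}

\begin{proof}
We may assume that $N$ is even and $v\le\ell^8$. On $\cG\cap\cC$, consider a
$1$-splitting. Since $a\le2p$, the support conditions and \eqref{eq:tails} give
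\[
 p_k\le a_k+\tO(\epsilon N^{-3})\quad(k\ge N/4),\qquad
 p_{-j}\le b_{-j}+\delta^2\quad(j\ge2).
\]
Let $k\in I_+$ and $j\in D:=\{3,5,7,9,11,13\}$. Using $b_{-j}\le\delta$ and
$a_{k+j}=\tO(\epsilon N^{-2})$, we obtain
\[
 p_k\ge b_{-j}a_{k+j}\ge p_{-j}p_{k+j}-\tO(\epsilon N^{-4}).
\]
Multiply by $g_k/\epsilon$ and average over $j$. This yields
\begin{equation}\label{eq:necessary}
 X_k\ge\frac{cv}N\sum_{j\in D}X_{-j}X_{k+j}-N^{-3/2}
 \qquad\text{for all even }k\in I_+ .
\end{equation}
We bound the unconditional probability of \eqref{eq:necessary}. Given the
variables of odd index, it is at most
\[
 2\exp\Bigl(-\frac{cv}N\sum_{j\in D}X_{-j}
 \sum_{k\in I_+,\ k\text{ even}}X_{k+j}\Bigr).
\]
Outside probability $e^{-cN}$, all six inner sums exceed $N/100$. Averaging over
the $X_{-j}$ gives the bound $2(1+cv)^{-6}+e^{-cN}\le Cv^{-6}$. The edge
variables do not occur in \eqref{eq:necessary}, and one of the edge sites is
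depleted with probability at most $4\eta$. Divide by $\Pr(\cC)\ge c$.
\end{proof}

\section{Geometry of the factorable sectors}

\subsection{Multiplication on a slice}

Give $\Delta_d$ the Lebesgue measure in any $d$ of its $d+1$ coordinates. If $F$
is a submersion, write $dx/dF$ for the measure on a level set of $F$ that is
obtained by completing $F$ to local coordinates and omitting the factor $dF$
from $dx$. Take $F$ to be the pair (mean, variance), and let $\sigma=dp/dF$ on
the slice. In the coordinates $m$ and $y_k=g_kp_k$ of
Proposition~\ref{prop:rep}, we have $dp=dm\prod_Jg_k^{-1}dy_k$. Hence, for
bounded measurable $\varphi$,
\begin{equation}\label{eq:sigma}
 \int\varphi\,d\sigma=\frac{u^{N-2}}{(N-2)!\prod_{k\in J}g_k}\,
 \E[\varphi(p)\one_\cC].
\end{equation}
This formula holds for any interval of $N+1$ sites containing $0$ and $1$, and
for any mean $m$, as long as $u>0$.

The Jacobian of polynomial multiplication is the resultant. This classical fact
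underlies the local stability theorem of \cite{Klich}. We need its version on a
slice.

\begin{proposition}[Change of variables]\label{prop:jac}
Let $\Phi:\Delta_d\times\Delta_{N-d}\to\Delta_N$ be multiplication. Let $E$ be a
Borel subset of the preimage of the slice on which $F\circ\Phi$ is a submersion,
and put $\widetilde\sigma=dA\,dB/d(F\circ\Phi)$. Then
\[
 \sigma(\Phi(E))\le\int_E|\Res(A,B)|\,d\widetilde\sigma ,
\]
with equality if $\Phi$ is injective on $E$. Here $A,B$ are regarded as ordinary
polynomials of formal degrees $d,N-d$.
\end{proposition}

\begin{proof}
Tangent vectors to $\Delta_d$ have the form $(z-1)A_1$ with $\deg A_1<d$, and
this parametrization has determinant $\pm1$. In these coordinates $d\Phi$ is the
Sylvester map $(A_1,B_1)\mapsto A_1B+AB_1$, of determinant $\pm\Res(A,B)$.
Complete $F\circ\Phi$ and $F$ to local coordinates on the source and target. Then
$d\Phi$ is block triangular with an identity block, so the same Jacobian relates
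$\widetilde\sigma$ and $\sigma$. The area formula gives both claims.
\end{proof}

\subsection{The Bernoulli sector}

\begin{proposition}[Bernoulli volume]\label{prop:bern}
We have $\PN(\cB_+)=\PN(\cB_-)\le C/N$. Along a regular sequence with $N$ odd or
$u_\infty=\infty$,
\[
 N\,\PN(\cB_\pm)\longrightarrow\frac1{1+2m/u_\infty}.
\]
\end{proposition}

\begin{proof}
The reflection $k\mapsto2m-k$ preserves the uniform measure and exchanges
$\cB_+$ and $\cB_-$. Let $A=1-s+sz$. The other factor $b$ lives on $[-n,n'-1]$
and has mean $m-s$ and variance $v-s(1-s)$. For $b$, the parameter $u$ is
therefore replaced by
\[
 u_s=u-2ms+2s^2 .
\]
Represent $b$ by \eqref{eq:rep}, with $J\setminus\{n'\}$, $m-s$ and $u_s$ in
place of $J,m,u$. Write $S',U',\cC_s$ for the resulting objects. The measure
$\widetilde\sigma$ is $ds$ times the measure \eqref{eq:sigma} for $b$.

The resultant is
\[
 |\Res(A,B)|=(1-s)^{N-1}
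 \Bigl|\sum_{j\ge0}b_{n'-1-j}\Bigl(\frac{-s}{1-s}\Bigr)^j\Bigr| .
\]
It lies between the two numbers $(1-s)^{N-1}(b_{n'-1}\pm e)$, where
$e=\sum_{j\ge1}(2\delta)^jb_{n'-1-j}$. On the set $b_{n'-1}>e$, the factor $B$
has no zero of modulus at least $1/(2\delta)$, whereas the zero of $A$ has such
a modulus. So $\Phi$ is injective on this set. By Proposition~\ref{prop:jac},
$\sigma(\cB_+)$ lies between the two integrals
$\int(1-s)^{N-1}(b_{n'-1}\pm e)\,d\widetilde\sigma$, taken over all pairs with
$0<s\le\delta$.

For $j\le N/4$ we have $\E b_{n'-1-j}\le Cu/N^3$. Hence
\[
 \E[e\one_{\cC_s}]\le C\delta u/N^3+(2\delta)^{N/4}\le C\delta u/N^3 .
\]
Also
\[
 b_{n'-1}=\frac{u_sY}{(N-2)g_{n'-1}},\qquad
 Y=\frac{(N-2)X_{n'-1}}{S'},\qquad \E Y=1,\quad \E Y^2\le2 .
\]
Dividing by the total mass in \eqref{eq:sigma}, we find
\begin{equation}\label{eq:bern}
 \PN(\cB_+)=\frac{g_{n'}}{g_{n'-1}\Pr(\cC)}\int_0^\delta
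 \Bigl(\frac{u_s}u\Bigr)^{N-2}(1-s)^{N-1}
 \bigl(\E[Y\one_{\cC_s}]+O(\delta)\bigr)\,ds .
\end{equation}
Substitute $s=x/N$. Since $(u_s/u)^{N-2}\le\exp(2\kappa N\delta^2)\le2$, the
integrand is bounded in absolute value by $Ce^{-x/2}$. This proves the bound
$C/N$.

Fix $x$ and a regular sequence as in the statement. Then
$\one_{\cC_s}\to\one_{\cC_\infty}$ almost surely, by the argument of
Proposition~\ref{prop:rep}. (For even $N$ the condition $b_1\ge0$ reads
$U'\le-sS'/u_s$, and the right side tends to $0$ because $u\to\infty$.) We have
$Y-X_{n'-1}\to0$ in $L^1$, and the orthonormal sequence $X_k-1$ tends weakly to
$0$ in $L^2$. Together with $\E Y^2\le2$, these facts give
$\E[Y\one_{\cC_s}]\to\Pr(\cC_\infty)$. By dominated convergence in
\eqref{eq:bern},
\[
 N\,\PN(\cB_+)\longrightarrow\int_0^\infty e^{-2mx/u_\infty}e^{-x}\,dx .
 \qedhere
\]
\end{proof}

\subsection{The split sector}

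\begin{proposition}[Split volume]\label{prop:split}
Uniformly for $N=2n$ and $\kappa^{-1}\le v\le\ell^8$,
\[
 \PN(\cD_0)=(1+o(1))\,\E\bigl[e^{-vW/2}\bigm|U\le0\bigr]+o(1/N).
\]
\end{proposition}

\begin{proof}
Let $E$ be the set of $0$-splittings of points of the slice. We have seen that
$\Phi$ is injective on $E$. As coordinates for a pair $(a,b)$ use $q_k=a_k$ and
$q_{-k}=b_{-k}$ for $1\le k\le n$. Put $\alpha=1-a_0$, $\beta=1-b_0$ and
$\rho(q)=\sum_{k>0}kq_k$. Means and variances add under convolution, so the
constraints are
\[
 \sum kq_k=0,\qquad \sum k^2q_k-2\rho(q)^2=v .
\]

\emph{The measure on $E$.}
Write $q=tx$, where $t>0$ and $x$ belongs to
\[
 \Omega=\Bigl\{(x_k)_{0<|k|\le n}:\ x\ge0,\ \sum kx_k=0,\
 \sum k^2x_k=v\Bigr\}.
\]
The slice is the part of $\Omega$ where $\sum x_k\le1$, and $\sigma$ extends to
$\Omega$ by the same definition. The variance constraint becomes
\begin{equation}\label{eq:t}
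 tv-2t^2\rho(x)^2=v .
\end{equation}
By Cauchy--Schwarz, $4\rho(q)^2=(\sum|k|q_k)^2\le(\alpha+\beta)tv$. Therefore,
on $E$,
\begin{equation}\label{eq:tbound}
 0\le1-\frac1t\le\frac{\alpha+\beta}2\le\delta .
\end{equation}
Equation \eqref{eq:t} has at most one root in $[1,2)$, so $x$ determines $t$.
Thus $E$ is parametrized by a set $\Omega'\subseteq\Omega$, which lies in the
slice because $\sum x_k\le2\delta$ on it.

On the hyperplane $\sum kq_k=0$, the measure $dq/d(\sum kq_k)$ equals
$t^{N-2}v\,dt\,d\sigma(x)$. At a point of $E$, the $t$-derivative of the left
side of \eqref{eq:t} is $v(2-t)/t>0$. So $F\circ\Phi$ is a submersion there, and
\begin{equation}\label{eq:measure}
 d\widetilde\sigma=\frac{t^{N-1}}{2-t}\,d\sigma(x)=(1+o(1))\,t^N\,d\sigma(x).
\end{equation}

\emph{The resultant.}
Write $A(z)=a_0\prod_{i=1}^n(1-\zeta_iz)$ and
$z^nB(z)=b_0\prod_{j=1}^n(z-\zeta'_j)$, with $|\zeta_i|,|\zeta'_j|<1$. Let
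$s_k=\sum_i\zeta_i^k$ and $s'_k=\sum_j(\zeta'_j)^k$. Then
\[
 |\Res(A,z^nB)|=(a_0b_0)^n\prod_{i,j}(1-\zeta_i\zeta'_j)
 =(a_0b_0)^n\exp\Bigl(-\sum_{k\ge1}\frac{s_ks'_k}k\Bigr).
\]
The last factor is the reciprocal of the constant in the strong Szeg\H{o}
theorem \cite{BS}; we estimate it directly. We have $zA'/A=-\sum_ks_kz^k$, and the
Taylor coefficients of $1/A$ have absolute sum at most $1/(1-2\delta)$. Hence
$\sum|s_k|\le\rho(q)/(1-2\delta)$, and likewise for $s'_k$. Since
$\rho(q)^2\le\delta v=o(1)$,
\begin{equation}\label{eq:res}
 |\Res(A,z^nB)|=(1+o(1))(a_0b_0)^n\qquad\text{uniformly on }E .
\end{equation}

\emph{The integral.}
By Proposition~\ref{prop:jac}, \eqref{eq:measure} and \eqref{eq:res},
\[
 \PN(\cD_0)=(1+o(1))\,
 \E\bigl[t^N(a_0b_0)^n\one_{x\in\Omega'}\bigm|\cC\bigr],
\]
where $x=(p_k)_{k\ne0}$ is now the random vector \eqref{eq:rep}, and $t,a_0,b_0$
are functions of $x$. The integrand is at most $1$, because \eqref{eq:tbound}
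gives $a_0b_0\le(1-\frac{\alpha+\beta}2)^2\le t^{-2}$. So $\cG^c$ contributes
$o(1/N)$.

On $\cG\cap\cC$,
\begin{equation}\label{eq:first}
 1-p_0\le\sum_k|k|p_k=2\sum_{k<0}|k|p_k\le C\epsilon\ell^2=\tO(1/N).
\end{equation}
Equation \eqref{eq:t} thus has a root $t=1+\tO(N^{-2})$, and
\[
 t^N(a_0b_0)^n=(1+o(1))e^{-n(1-p_0)}=(1+o(1))e^{-vW/2}.
\]
The last step uses $n(1-p_0)=(vW/2)(N/S)$ and (G1). If $x\notin\Omega'$, then
$t(1-p_0)>\delta$, and this quantity is $O(e^{-\ell^3/4})$. We may therefore drop
the indicator of $\Omega'$.

Finally, $\epsilon W=o(1)$ on $\cG$, so $\cC$ and $\{U\le0\}$ coincide on $\cG$.
On $\{U\le0\}$ we have $W\ge0$, since $U+W=\sum_JX_k/g_k$. Restoring $\cG^c$ and
replacing $\cC$ by $\{U\le0\}$ thus changes the expectation by $o(1/N)$.
\end{proof}

\begin{proposition}[The limiting function]\label{prop:Psi}
Uniformly for $N=2n$ and $0<v\le\ell^8$,
\[
 \E\bigl[e^{-vW/2}\bigm|U\le0\bigr]\sim\Psi(v).
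\]
The function $\Psi$ is positive and strictly decreasing, $\Psi(0+)=1$, and
\begin{equation}\label{eq:Psiasym}
 \log\Psi(v)=-\pi\sqrt{2v}+O(\log(2+v)).
\end{equation}
\end{proposition}

\begin{proof}
Put $r_k=X_k/g_k$ for $k\in J$ and $r_1=-U$. With sums over $0<|k|\le n$,
\[
 \sum kr_k=0,\qquad W=\sum r_k,\qquad S=\sum k^2r_k .
\]
Hence, for $\omega\ge0$,
\[
 \E[e^{-\omega W}\one_{U\le0}]=\prod_{k\in J}g_k
 \int_{r\ge0}\exp\Bigl(-\sum(k^2+\omega)r_k\Bigr)\prod_{k\in J}dr_k ,
\]
where $r_1=-\sum_Jkr_k$ is also required to be nonnegative. The integral is
$\prod(k^2+\omega)^{-1}$ times the continuous density at $0$ of $\sum kR_k$,
where the $R_k$ are independent exponentials of rates $k^2+\omega$. By Fourier
inversion it equals $\frac1{2\pi}\int_\R\prod(k^2+\omega-ik\xi)^{-1}d\xi$.
Pairing $k$ with $-k$ gives the exact formula
\[
 \E[e^{-\omega W}\mid U\le0]=\frac{L_n(\omega)}{L_n(0)},
\]
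where
\[
 L_n(\omega)=\int_\R\Pi_n(\xi)\,d\xi,\qquad
 \Pi_n(\xi)=\prod_{k=1}^n
 \Bigl[\Bigl(1+\frac\omega{k^2}\Bigr)^2+\frac{\xi^2}{k^2}\Bigr]^{-1}.
\]
For $1\le n\le\infty$ we have
$e^{-2\xi^2}\le\Pi_n(\xi)/\Pi_n(0)\le(1+\xi^2/(1+\omega)^2)^{-1}$. Thus
\begin{equation}\label{eq:L}
 \Pi_n(0)\le L_n(\omega)\le\pi(1+\omega)\Pi_n(0),
\end{equation}
and the range $|\xi|>N^{1/3}$ carries at most a fraction
$2(1+\omega)^2N^{-1/3}$ of the integral. On the remaining range,
$1\le\Pi_n/\Pi_\infty\le\exp((2\omega+\xi^2)/n)$. So
$L_n(\omega)\sim L_\infty(\omega)$ uniformly for $0\le\omega\le\ell^8$.

For $\omega>0$, choose $y_1,y_2>0$ with $y_1y_2=\omega$ and $y_1-y_2=\xi$. The
bracket in $\Pi_n$ is $(1+y_1^2/k^2)(1+y_2^2/k^2)$, so Euler's product gives
\[
 \Pi_\infty(\xi)=\frac{\pi y_1}{\sinh\pi y_1}\cdot\frac{\pi y_2}{\sinh\pi y_2}
 =\frac{2\pi^2\omega}{\cosh\bigl(\pi\sqrt{\xi^2+4\omega}\bigr)-\cosh(\pi\xi)} .
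\]
Also $L_\infty(0)=\int_\R\pi\xi/\sinh(\pi\xi)\,d\xi=\pi/2$. Therefore
$L_\infty(v/2)/L_\infty(0)=\Psi(v)$. Monotonicity and $\Psi(0+)=1$ follow from
the product form and monotone convergence. Estimate \eqref{eq:Psiasym} follows
from \eqref{eq:L} and $\Pi_\infty(0)=(\pi\sqrt\omega/\sinh\pi\sqrt\omega)^2$.
\end{proof}

\section{The conditioned factorable volume}

\begin{theorem}[Sharp asymptotics]\label{thm:main}
Fix $\kappa>1$ and let $N\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For even $N$, uniformly in $\kappa^{-1}\le v\le\kappa N$,
\[
 \mu_N(N/2,v)=(1+o(1))\Bigl(\Psi(v)+\frac2N\Bigr).
\]
\item For odd $N$, uniformly in $\frac14+\kappa^{-1}\le v\le\kappa N$,
\[
 \mu_N(N/2,v)=(1+o(1))\,\frac{4v-1}{4v+3}\cdot\frac2N .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\PN(\cG^c)=o(1/N)$, Theorem~\ref{thm:class}(ii) gives
\[
 \mu_N(N/2,v)=2\PN(\cB_+)+\PN(\cD_0)+O\bigl(\PN(\cE\cap\cG)\bigr)+o(1/N).
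\]
It suffices to work along a regular sequence.

For odd $N$, neither $\cD_0$ nor $\cE$ meets $\cG$.
Proposition~\ref{prop:bern} gives $\mu_N(N/2,v)\sim2u/((u+1)N)$ with
$u=v-\frac14$, which is (ii).

Let $N$ be even. We have $\PN(\cD_0)=(1+o(1))\Psi(v)+o(1/N)$. For $v\le\ell^8$
this follows from Propositions~\ref{prop:split} and~\ref{prop:Psi}. For
$v>\ell^8$, both $\PN(\cD_0)$ and $\Psi(v)$ are $o(1/N)$, by
Theorem~\ref{thm:class}(i) and \eqref{eq:Psiasym}.

By Proposition~\ref{prop:bern}, the term $2\PN(\cB_+)$ is asymptotic to $2/N$ if
$v\to\infty$. If $v$ stays bounded, both it and $2/N$ are $o(\Psi(v))$. Finally,
Proposition~\ref{prop:exc} bounds $\PN(\cE\cap\cG)$ by $C/(N\ell)$ when
$v\ge\ell$. When $v<\ell$ it gives the bound $C\eta$, which is $o(\Psi(v))$ by
\eqref{eq:Psiasym}. This proves (i).
\end{proof}

\begin{corollary}[Three regimes]\label{cor:regimes}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
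\item For fixed $v>0$, $\mu_N(N/2,v)\to\Psi(v)\in(0,1)$ along even $N$. For
fixed $v>\frac14$, the limit along all $N$ does not exist.
\item If $v\sim x(\log N)^2$ with $x>0$, then
$\mu_N(N/2,v)=N^{-\min(1,\pi\sqrt{2x})+o(1)}$ along even $N$.
\item If $v=O(N)$ and $\liminf v/(\log N)^2>1/(2\pi^2)$, then
$\mu_N(N/2,v)\sim2/N$ along all $N$. This includes $v\asymp N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:Psi}.
\end{proof}

\begin{example}[The two simulated ensembles]
Numerical evaluation of \eqref{eq:Psi} gives $\Psi(1)\approx0.288$. For the
ensembles sampled in \cite{Klich},
\begin{gather*}
 \mu_N(N/2,1)\to\Psi(1)\quad(N\text{ even}),\qquad
 \mu_N(N/2,1)\sim\frac6{7N}\quad(N\text{ odd}),\\
 \mu_N(N/2,N/2)\sim\frac2N .
\end{gather*}
These statements are asymptotic. They are not estimates for the small degrees
reached in those simulations.
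\end{example}

The classification also determines the typical positive factorization poset of
\cite{Klich}, the set of positive factorizations ordered by refinement.

\begin{corollary}[The poset at fixed variance]\label{cor:poset}
Fix $v>0$ and let $N\to\infty$ through even values. With probability
$1-\Psi(v)+o(1)$, the polynomial $P$ is an atom. With probability
$\Psi(v)+o(1)$, it has exactly one nontrivial positive factorization up to order,
and the factors are two atoms of degree $N/2$, each of variance $v/2+o(1)$.
\end{corollary}

\begin{proof}
With probability $1-o(1)$, $\cG$ holds and no edge site is depleted. By
Theorem~\ref{thm:class}, a factorization into two factors is then the unique
$0$-splitting, and both factors have degree $n$. They are atoms, since otherwise
regrouping would give two factors of unequal degrees. The two probabilities
follow from Theorem~\ref{thm:main}.

Since $a\le p/(1-\delta)$, the variance of $a$ is at most $(1+o(1))$ times
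\[
 \sum_{k>0}k^2p_k=\epsilon\sum_{k=2}^nX_k+\sum_{k>0}kp_k .
\]
This tends to $v/2$ in probability, by the law of large numbers and
\eqref{eq:first}. By reflection the same bound holds for $b$, and the two
variances add up to $v$.
\end{proof}

\section{Open problems}

Several cases are not covered by our arguments.
\begin{enumerate}[leftmargin=2em]
\item Treat variances much larger than $N$. The proof of
Proposition~\ref{prop:rigid} needs the lower bound \eqref{eq:max} on the largest
coefficient, which we have only for $v=O(N)$.
\item At fixed variance, let the mean move from an integer to a half-integer,
and find the window in which the positive limit is lost.
\item Determine the conditioned volumes when further moments are prescribed, or
when the uniform measure is replaced by another Dirichlet law.
\end{enumerate}

\section{Conclusion}

Prescribing two moments is enough to keep positive reducibility from becoming
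rare in high degree. With mean $N/2$, fixed variance $v$ and $N$ even, a
limiting fraction $\Psi(v)$ of all counting distributions splits into two
independent parts, one accounting for upward fluctuations and one for downward
fluctuations. For odd $N$ this splitting is negligible throughout the range
\eqref{eq:range}, and for even $N$ it becomes negligible in that range once $v$
exceeds $(\log N)^2/(2\pi^2)$ by a fixed factor. What remains is a volume of
order $1/N$, due to a single nearly deterministic Bernoulli factor.

\end{document}
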